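# Markdown Pricing of Many Products Under Unknown Linear Demand

Claude

*Autonomous unpublished manuscript*

A seller of one product with unknown linear demand loses nothing, up to logarithmic factors, by promising never to raise the price. We show that this fails for an assortment. We consider $n$ products with linear demand, unknown cross-price effects, independent Gaussian noise, a well-conditioned revenue function, and optimal prices a fixed distance inside the price range. For every $n$ and every horizon $T$, the minimax regret of markdown policies is, up to absolute constants,
$$\min\left\{nT,\ \ n^{3/2}\sqrt T+n^2\sqrt{\frac{T}{\log(2+T/n^2)}}\right\}.$$
The last term disappears when prices may rise. The constraint therefore squares the time needed to learn, from $n$ rounds to $n^2$. For $T\ge n^2$, it costs only a constant factor exactly when $n=O(\log T)$.

We then let the cross-price effects lie on an arbitrary known network of maximum degree $\Delta$, with $T$ at least a fixed polynomial in $\Delta+\log n$. A combinatorial index gives the markdown regret of *every* network within a factor $O(\sqrt{\log 2\Delta})$, and within a constant for regular networks. In this range the cost of the constraint vanishes if each price may rise once, or if the cross-price effects are symmetric.

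*Key words:* markdown pricing, multi-product pricing, cross-price effects, minimax regret, irreversible experiments

## 1. Introduction

Retailers dislike raising prices, and this limits how they can learn about demand. Jia et al. (2022) measured the limitation for one product under parametric demand. In every regime of their classification but one, they found a family on which *markdown* policies, whose prices never rise, have a higher order of regret than unconstrained policies. The exception is the regime of linear demand with unknown slope and intercept, where both regrets are $\tilde\Theta(\sqrt T)$. Salem et al. (2021) likewise found no separation for smooth, strongly convex objectives that are separable across several decisions.

These results suggest that the markdown constraint is harmless when demand is well behaved. A retailer, however, marks down a whole category, and each discount changes the sales of the other items. To tell these effects apart, the prices must move in different patterns. That is difficult when all of them can only fall. We therefore ask:

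*Q1) Is markdown pricing harder than unconstrained pricing under linear demand, once products interact?*

The answer must depend on which products interact, since unrelated products can be priced separately. This raises a second question:

*Q2) Which feature of the interactions determines the regret?*

### 1.1. Our Contributions

All results assume linear demand, independent Gaussian noise, a well-conditioned revenue function, and interior optimal prices (Section 2.1).

1. **Tight Regret for All $n$ and $T$:** When every price may affect every demand, we determine the minimax markdown regret with no logarithmic gap (Theorem 1). Regret $o(nT)$ requires $T\gg n^2$ under the constraint and only $T\gg n$ without it. The lower bound covers all adaptive and randomized policies, and holds even for substitutes. The matching policy marks each product down at most five times.

2. **An Index for Every Network:** For a known network of interactions and a long horizon, a greedy procedure computes the markdown regret within a factor $O(\sqrt{\log 2\Delta})$ (Theorem 2). The lower bound applies to each network individually. For example, a single demand that responds to all prices already raises the regret by a factor of order $\sqrt{1+n/\log T}$. A single price that affects all demands costs only a constant factor.

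3. **The Source of the Difficulty:** For long horizons, the separation needs both irreversibility and asymmetry. One price increase per product restores the unconstrained rate (Theorem 2). If cross-price effects are symmetric, a storewide percentage markdown is a rate-optimal test (Theorem 3).

The logarithm has a simple origin. Holding a price $s$ above its optimum for $X/s^2$ rounds costs about $X$, whatever $s$ is. Deep early markdowns and shallow late ones are thus equally expensive, and they barely interfere with each other. A season contains about $\log T$ such time scales. Products that share a scale must take turns, and our lower bound shows that no policy can avoid this.

Section 2 gives the model, and Section 3 states the policy and the results. Sections 4, 5 and 6 treat the complete network, general networks and symmetric demand.

### 1.2. Previous Work

**Markdown Pricing:** Jia et al. (2021) and Chen (2021) proved that $\tilde\Theta(T^{3/4})$ is the optimal regret for one product with unimodal Lipschitz revenue. Jia et al. (2022) treated parametric families, and our policy borrows their practice of staying a margin above the estimated optimum. Salem et al. (2021) obtained $\tilde O(\sqrt T)$ regret with several monotone decisions. Their objective is separable, so there are no cross effects to learn.

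**Multi-Product Pricing:** Keskin and Zeevi (2014) established regret $\tilde\Theta(\sqrt T)$ for unconstrained linear demand with a fixed number of products, using the van Trees inequality (Gill and Levit 1995) for the lower bound. We derive the unconstrained dependence on $n$ by standard arguments, as a benchmark. For markdown policies we apply the Cramér–Rao inequality to the posterior before averaging, as in Bacharach et al. (2019).

**Monotone Sequences and Experimental Design:** Abelson and Tukey (1963) showed that one fixed contrast has squared correlation of order at least $1/\log T$ with every nonconstant monotone sequence of length $T$. Lemma 1 below adapts the geometric partitions of Birgé (1987). The advantage of orthogonal designs over changing one factor at a time goes back to Hotelling (1944). Staggering irreversible treatments is the idea behind stepped-wedge trials (Hussey and Hughes 2007) and staggered rollouts (Xiong et al. 2024).

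## 2. Model and Assumptions

A seller has unlimited supplies of $n$ products. In each round $t\le T$ she posts prices $p_t\in[0,1]^n$ and observes the demands
$$D_t=a-Bp_t+\xi_t,$$
where $a$ and $B$ are unknown. A policy may use past observations and private randomness. It is a *markdown policy* if $p_1\ge p_2\ge\dots\ge p_T$ coordinatewise.

A known *network* $G$ lists, for each product $i$, the set $N(i)\ni i$ of prices that may affect its demand. Thus $B_{ij}=0$ unless $j\in N(i)$. The network is *complete* if $N(i)=[n]$ for all $i$. Let $H=B+B^\top$ and $p^*=H^{-1}a$.

### 2.1. Assumptions

**Assumption 1: Conditioning.** $I\preceq H\preceq 4I$.

**Assumption 2: Interior Optimal Prices.** $p^*\in[\frac14,\frac34]^n$.

**Assumption 3: Gaussian Noise.** The vectors $\xi_t$ are independent $N(0,I_n)$.

Let $\mathcal F(G)$ be the family of all such $(a,B)$ supported on $G$. The mean revenue $r(p)=p^\top(a-Bp)$ satisfies
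$$\tfrac12\|p-p^*\|^2\le r(p^*)-r(p)\le 2\|p-p^*\|^2. \tag{1}$$

**Definition 1 (Regret).** The regret of a policy is $\mathbb E\sum_t(r(p^*)-r(p_t))$. The minimax regret over a family $\mathcal F$ is denoted $\mathrm{Reg}_{M}(\mathcal F)$ for markdown policies and $\mathrm{Reg}_{U}(\mathcal F)$ for unconstrained policies.

Norms are Euclidean for vectors and spectral for matrices. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

### 2.2. Measuring the Complexity of a Network

Two prices can be confused only through a demand that depends on both. Define the *overlap* of products $j$ and $k$ by
$$\mu_{jk}=|\{i: j,k\in N(i)\}|.$$
The *reach* $o_j=\mu_{jj}$ is the number of demands that price $j$ may affect. The *total overlap* of $j$ is $\bar c_j=\sum_k\mu_{jk}$. Let $\Delta$ be the largest of all the numbers $|N(i)|$ and $o_j$, and put $\Delta_+=\Delta+\log n$.

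We order the products greedily. Give label $n$ to a product whose total overlap with the unlabeled products, itself included, is largest. Assign labels $n-1,\dots,1$ in the same way, breaking ties arbitrarily.

**Definition 2 (Load and Index).** The *load* of product $j$ is $c_j=\sum_{k\le j}\mu_{jk}$. For $\lambda>0$, let
$$\Gamma(\lambda)=\sum_j\sqrt{o_j+c_j/\lambda},\qquad \bar\Gamma(\lambda)=\sum_j\sqrt{o_j+\bar c_j/\lambda}.$$

Labeling a product can only lower the remaining overlaps, so
$$1\le c_1\le c_2\le\dots\le c_n\le\Delta^2. \tag{2}$$

Each product overlaps with fewer than $\chi=\min\{\Delta^2,n\}$ others. We fix a coloring $\mathrm{col}:[n]\to[\chi]$ in which overlapping products have different colors.

## 3. Policies and Results

### 3.1. The Staggered Markdown Policy

We estimate $B$ by comparing demand before and after a price cut. Suppose price $j$ falls by $h_j$ at some moment. Suppose also that this is the only change among the prices in $N(i)$ from $w$ rounds before that moment to $w$ rounds after it. We call these $2w$ rounds a *window* of width $w_{ij}=w$. Let $\hat B_{ij}$ be the mean demand for $i$ in the second half of the window, minus the mean in the first half, divided by $h_j$. Entries outside the network are set to zero.

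Next, hold some price vector $p^\circ$ for $N^\circ$ rounds, and let $\bar D$ be the mean demand. Put $\hat a=\bar D+\hat Bp^\circ$ and $\hat H=\hat B+\hat B^\top$. If $\hat H\succeq I/2$, the *plug-in price* is the projection of $\hat H^{-1}\hat a$ onto $[\frac14,\frac34]^n$. Otherwise it is $\frac12\mathbf 1$.

Our policy first finds a rough plug-in price. It then tests groups of products on geometrically growing time scales.

**Algorithm 1** Staggered Markdown (SM) Policy.

*Input:* integers $N_0,m,M,L$, and for each product $j$ a budget $X_j>0$, an epoch $g(j)\in[m]$ and two dates $\tau_j,\tau'_j\in[M]$.

Set $s_j=\sqrt{X_j/(2^{g(j)}L)}$ and $s=\sqrt{X_{\min}/(2^mL)}$, where $X_{\min}=\min_jX_j$.

1. *Pilot.* Post $\mathbf 1$ for $N_0$ rounds. For each color in turn, cut the prices of that color by $\frac18$ and wait $N_0$ rounds. Hold for $N_0$ more rounds and compute the plug-in price $\tilde p$.
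2. Move each price $j$ to $\tilde p_j+s+2s_j$.
3. *Tests.* Run epochs $g=1,\dots,m$. Epoch $g$ has two halves, each made of $M+1$ slots of $\lceil 2^gL/(M+1)\rceil$ rounds. If $g(j)=g$, cut price $j$ by $s_j$ after slot $\tau_j$ of the first half, and again after slot $\tau'_j$ of the second half.
4. Hold for $L$ rounds. Compute the plug-in price $\hat p$, using the widest windows from Step 3.
5. Post $\min\{\hat p_j,\tilde p_j+s\}$ for each product $j$ in all remaining rounds.

### 3.2. The Complete Network

**THEOREM 1 (Complete Network).** *Let $G$ be complete. Under Assumptions 1–3, for all $n,T\ge1$,*
$$\mathrm{Reg}_M(\mathcal F(G))\asymp\min\left\{nT,\ n^{3/2}\sqrt T+n^2\sqrt{\frac T{\log(2+T/n^2)}}\right\},$$
$$\mathrm{Reg}_U(\mathcal F(G))\asymp\min\{nT,\ n^{3/2}\sqrt T\}.$$
*The lower bounds hold even if $B$ is diagonally dominant and the products are substitutes, meaning $B_{ij}\le0$ for $i\ne j$.*

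For $T\ge n^2$, the ratio of the two regrets is of order $\sqrt{1+n/\log(2+T/n^2)}$. It is bounded exactly when $n=O(\log T)$, and it reaches order $\sqrt n$ at $T=n^2$.

### 3.3. General Networks and Symmetric Demand

We call the horizon *long* if $T\ge C_0\Delta_+^{24}$, where $C_0$ is a sufficiently large absolute constant. We have not optimized the exponent.

**THEOREM 2 (Every Network).** *Under Assumptions 1–3, for every network $G$ and every long horizon,*
$$\Gamma(\log T)\ \lesssim\ \frac{\mathrm{Reg}_M(\mathcal F(G))}{\sqrt T}\ \lesssim\ \min\left\{\Gamma\!\left(\frac{\log T}{\log2\Delta}\right),\ \bar\Gamma(\log T)\right\}.$$
*Moreover, $\mathrm{Reg}_U(\mathcal F(G))\asymp\sqrt T\sum_j\sqrt{o_j}$, and this rate is attained with one price increase per product.*

The two markdown bounds differ by a factor $O(\sqrt{\log2\Delta})$, which we do not remove in general. They match whenever $\sum_j\sqrt{\bar c_j}\lesssim\sum_j\sqrt{c_j}$.

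This condition covers every *regular* network, where $|N(i)|=o_j=\Delta$ for all $i$ and $j$. There $\bar c_j=\Delta^2$ and $\sum_jc_j\ge\frac12\sum_j\bar c_j$, so (2) gives $\sum_j\sqrt{c_j}\ge n\Delta/2$. It also covers the two stars in Table 1. In the first star $c_j\ge j$ and $\bar c_j\le n+1$. In the second, $\bar c_j\le2o_j\le 2c_j$.

Finally, let $\mathcal F_{\rm sym}(G)$ consist of the instances in $\mathcal F(G)$ with $B=B^\top$.

**THEOREM 3 (Symmetric Demand).** *Under Assumptions 1–3, for every network and every long horizon,*
$$\mathrm{Reg}_M(\mathcal F_{\rm sym}(G))\asymp\mathrm{Reg}_U(\mathcal F_{\rm sym}(G))\asymp n\sqrt T.$$

| Cross-price effects | Unconstrained regret | Markdown regret / unconstrained regret |
|---|---|---|
| Complete network | $n^{3/2}\sqrt T$ | $\sqrt{1+n/\log T}$ |
| Regular network | $n\sqrt{\Delta T}$ | $\sqrt{1+\Delta/\log T}$ |
| $N(1)=[n]$, and $N(i)=\{i\}$ for $i>1$ | $n\sqrt T$ | $\sqrt{1+n/\log T}$ |
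| $N(i)=\{1,i\}$ for all $i$ | $n\sqrt T$ | $1$ |
| Symmetric, any network | $n\sqrt T$ | $1$ |

**Table 1** Minimax regret for long horizons, up to absolute constants.

### 3.4. A Key Tool for Lower Bounds

All markdown paths lie close to one low-dimensional subspace. Any large collection of them is therefore nearly collinear, however it was chosen.

**LEMMA 1 (Collinearity).** *Let $X>0$, $\ell\ge\max\{1,\log(1+T/X)\}$ and $k\ge1$. There is a subspace $V\subseteq\mathbb R^T$ of dimension at most $k/2$ such that every nonincreasing $x\in[-1,1]^T$ satisfies*
$$\mathrm{dist}(x,V)^2\le\frac{48\,\ell}{k}\left(\|x\|^2+X\right).$$

*Proof.* Let $\eta=12\ell/k$. If $\eta>1$, take $V=\{0\}$. Otherwise partition $[T]$ into the blocks
$$\{t:(1+\eta)^bX\le t-1+X<(1+\eta)^{b+1}X\},\qquad b=0,1,\dots$$
The number $q$ of nonempty blocks is at most $1+\ell/\log(1+\eta)\le3\ell/\eta=k/4$. Let $V_0$ be the space of sequences that are constant on each block. Let $t_1<\dots<t_q$ be the first indices of the nonempty blocks, and put $t_0=0$ and $t_{q+1}=T+1$.

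Consider a nonincreasing $y\in[0,1]^T$, and set $y_{T+1}=0$. Approximate $y$ on each block by its first value. The block starting at $t_b$ has at most $\eta(t_b+X)$ other indices. At each of them the squared error is at most $y_{t_b}^2-y_{t_{b+1}}^2$. Summation by parts gives
$$\mathrm{dist}(y,V_0)^2\le\eta\sum_{b=1}^q(t_b+X)(y_{t_b}^2-y_{t_{b+1}}^2)=\eta\Big(\sum_{b=1}^q(t_b-t_{b-1})y_{t_b}^2+Xy_1^2\Big)\le\eta(\|y\|^2+X).$$

Let $V$ be the sum of $V_0$ and its time reversal. Apply the last bound to the positive part of $x$ and to the reversed negative part of $x$. This yields $\mathrm{dist}(x,V)^2\le4\eta(\|x\|^2+X)$. □

## 4. The Complete Network

The lemmas and the proposition in this section hold for every network, and we use them again later.

### 4.1. Upper Bound

We need one published bound (Bandeira and van Handel 2016, Theorem 3.1). If an $n\times n$ matrix $Y$ has independent $N(0,b_{ij}^2)$ entries, then
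$$\mathbb E\|Y\|\lesssim\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log n}. \tag{3}$$

**LEMMA 2 (Plug-in Price).** *Suppose $Z=\hat B-B$ is supported on the network and has independent centered Gaussian rows. Suppose row $i$ has covariance at most $\mathrm{diag}(v_{ij})_{j\in N(i)}$, and $\bar D$ comes from $N^\circ$ fresh rounds at a fixed $p^\circ$. Let $\varepsilon^2\ge\Delta_+\max v_{ij}+1/N^\circ$. Then the plug-in price $\hat p$ satisfies*

*(a)* $\mathbb E\|\hat p-p^*\|^2\lesssim\min\{n\varepsilon^2,\ \sum v_{ij}+n/N^\circ+n\varepsilon^4\}$;

*(b)* $\mathbb E\sum_j(|\hat p_j-p_j^*|-s)_+^2\lesssim n\varepsilon^4/s^2$ *for every $s\in(0,1]$.*

*Proof.* Let $e$ be the noise in $\bar D$, and define
$$u=\hat a-\hat Hp^*=e+Z(p^\circ-p^*)-Z^\top p^*.$$
This is a centered Gaussian vector. Its three terms have covariances at most $I/N^\circ$, $\mathrm{diag}_i(\sum_jv_{ij})$ and $\mathrm{diag}_j(\sum_iv_{ij})$. Hence $\mathrm{Cov}(u)\preceq9\varepsilon^2I$ and $\mathbb E\|u\|^2\lesssim\sum v_{ij}+n/N^\circ$.

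Let $v=\max v_{ij}$. Adding a suitable independent centered Gaussian matrix to $Z$ produces a matrix $Y$ with independent $N(0,v)$ entries on the network. Jensen's inequality, (3) and Gaussian concentration give $\mathbb E\|Z\|^4\le\mathbb E\|Y\|^4\lesssim\varepsilon^4$. By the Markov and Cauchy–Schwarz inequalities,
$$\mathbb P(\|Z\|>\tfrac14)\lesssim\varepsilon^4,\qquad\mathbb E\big[\|Z\|^2\|u\|^2\big]\lesssim n\varepsilon^4. \tag{4}$$
Since $\|\hat p-p^*\|^2\le n$, the event $\|Z\|>\frac14$ contributes $O(n\varepsilon^4)$ to (a) and (b).

Outside that event, $\hat H\succeq I/2$ and $\hat H^{-1}\hat a-p^*=\hat H^{-1}u$. Projection does not increase the error in any coordinate, so $\|\hat p-p^*\|\le2\|u\|$. This proves the second bound in (a). The first bound follows from it when $\varepsilon\le1$, and is trivial otherwise.

On the same event, $\|\hat H^{-1}u-H^{-1}u\|\le4\|Z\|\|u\|$. Each coordinate of $H^{-1}u$ is Gaussian with variance at most $9\varepsilon^2$. Part (b) now follows from (4) and the inequality $(|x+y|-s)_+^2\le2x^4/s^2+2y^2$. □

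The window estimator meets these hypotheses when the price cuts are planned in advance. The entry $\hat B_{ij}$ is unbiased, with variance $2/(h_j^2w_{ij})$. A round belongs to at most two windows of row $i$, namely those of the nearest price changes in $N(i)$ before and after it. By Cauchy–Schwarz we may therefore take
$$v_{ij}=4/(h_j^2w_{ij}). \tag{5}$$

For SM, let $W_{ij}$ be the width, in slots, of the widest window for $(i,j)$ that lies within a half of epoch $g(j)$.

**PROPOSITION 1.** *Suppose $L\ge\max\{576\max_jX_j,\,M+1\}$. Suppose also that overlapping products in the same epoch have distinct dates in each half. Put*
$$A=2^mL/X_{\min},\qquad\varepsilon_0^2=\Delta_+/N_0,\qquad\varepsilon_1^2=\Delta_+M/X_{\min}.$$
*Then SM is a markdown policy. Its regret on $\mathcal F(G)$ is at most a constant times*
$$n\chi N_0+\sum_jX_j+T\sum_j\sum_{i:\,j\in N(i)}\frac{M}{X_jW_{ij}}+nQ,$$
*where $Q=AX_{\min}\varepsilon_0^2+TA\varepsilon_0^4+T/L+T\varepsilon_1^4$.*

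*Proof.* We have $s\le s_j\le\frac1{24}$. Step 2 thus sets every price to at most $\frac78$, which is its value after the pilot. No later step raises a price.

The pilot costs $O(n\chi N_0)$. By (5), Lemma 2 applies to $\tilde p$ with $\varepsilon\asymp\varepsilon_0$.

Steps 3 and 4 last $O(2^mL)$ rounds. Price $j$ equals $\tilde p_j+s$ in these rounds, except that it is higher by at most $2s_j$ during the first $O(2^{g(j)}L)$ of them. By (1) and Lemma 2(a), their cost is at most a constant times
$$2^mLn(\varepsilon_0^2+s^2)+\sum_j2^{g(j)}Ls_j^2\le nAX_{\min}\varepsilon_0^2+2\sum_jX_j.$$

In Step 5, the error in coordinate $j$ is at most
$$\max\{|\hat p_j-p_j^*|,\ (p_j^*-\tilde p_j-s)_+\}.$$
Since $s^2=1/A$, Lemma 2(b) bounds the cost of the second term by $O(nTA\varepsilon_0^4)$. For the first term, condition on the pilot. By (5), $v_{ij}\lesssim M/(X_jW_{ij})$, and $W_{ij}\ge1$. Lemma 2(a) with $N^\circ=L$ and $\varepsilon\asymp\varepsilon_1$ gives the remaining terms. If the horizon ends before the schedule does, the regret is only smaller. □

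*Markdown policies.* Let $\rho=T/n^2$. If $\rho<16$, the claimed rate is of order $nT$, which a constant price attains. Otherwise set
$$m=\min\{n,\lfloor\tfrac14\log_2\rho\rfloor\},\quad X_j=X=n\sqrt{T/m},\quad N_0=\lceil X/n\rceil,\quad L=\lceil576X\rceil,\quad M=\lceil n/m\rceil.$$
Put at most $M$ products in each epoch and give them distinct dates.

We have $n^2\le X$ and $\sqrt T\le X\le T$. The first three terms of Proposition 1 are $O(nX)$, because $Tn^3/(mX)=nX$. Moreover,
$$A\lesssim\rho^{1/4},\qquad\varepsilon_0^2\lesssim\sqrt{m/\rho},\qquad\varepsilon_1^2\lesssim X/T,\qquad T/X=\sqrt{\rho m}.$$
These give $Q/X\lesssim m^{3/2}\rho^{-1/4}+1\lesssim1$. The regret is therefore $O(n^2\sqrt{T/m})$, as required.

*Unconstrained policies.* We may assume $T\ge n$. Take a Hadamard matrix with a constant column whose order is the power of two in $(n,2n]$. Keep $n$ of its nonconstant columns, and repeat the rows to obtain signs $h_{t,j}$ for $L\asymp\sqrt{nT}$ rounds.

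Post $p_{t,j}=\frac12+\frac14h_{t,j}$, and set $\hat B_{ij}=-\frac4L\sum_th_{t,j}D_{t,i}$. Then $v_{ij}=16/L$. Hold for $L$ more rounds and commit to the plug-in price. By Lemma 2(a), the regret is
$$O(nL+Tn^2/L+Tn^3/L^2)=O(n^{3/2}\sqrt T).$$

### 4.2. Lower Bound

We perturb a fixed market of substitutes. Let $B_0$ have diagonal entries $1$, and let its other entries on the network be $-1/(4\Delta)$. Let $E$ be a random matrix supported on the network, with $|E_{ij}|\le\epsilon/\Delta$ for some $\epsilon\le\frac14$. Write $z=p-\frac12\mathbf 1$, and take the mean demand to be
$$\tfrac12B_0^\top\mathbf 1-(B_0+E)z.$$

Put $\beta=\frac12E^\top\mathbf 1$. Then $p^*=\frac12\mathbf 1-H^{-1}\beta$. The absolute row sums of $H-2I$ are at most $1$. Hence $I\preceq H\preceq3I$ and $\|H^{-1}\beta\|_\infty\le\|\beta\|_\infty\le\frac18$. Every such instance lies in $\mathcal F(G)$, is diagonally dominant, and describes substitutes.

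Fix a policy, and let $R$ be its regret averaged over $E$. Let $\mathcal D$ consist of all its observations and its random seed. Let $x_j=(z_{t,j})_{t\le T}$ be the shifted path of price $j$. The prior and posterior uncertainties about $\beta$ are
$$P=\mathbb E\|\beta\|^2,\qquad\Psi=\mathbb E\|\beta-\mathbb E[\beta\mid\mathcal D]\|^2.$$

**LEMMA 3 (Regret and Estimation).** *We have $\sum_j\mathbb E\|x_j\|^2\le4R+2TP$ and $T\Psi\le64R+8\epsilon^2TP$.*

*Proof.* By (1), $\sum_t\mathbb E\|p_t-p^*\|^2\le2R$. The first claim follows from $\|z_t\|\le\|p_t-p^*\|+\|\beta\|$.

With $H_0=B_0+B_0^\top$, we have
$$\beta+H_0z_t=H(p_t-p^*)-(E+E^\top)z_t.$$
Since $\|E\|\le\epsilon$, the right side has norm at most $4\|p_t-p^*\|+2\epsilon\|\beta\|$. The vector $-H_0z_t$ is a function of $\mathcal D$, so its mean squared error as an estimate of $\beta$ is at least $\Psi$. Summing over $t$ gives the second claim. □

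A policy can make its price paths look less collinear *on average* by randomizing its calendar. We therefore bound the posterior variance for the realized paths, and take expectations afterward. Call a random vector *standard* if its coordinates are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$.

**LEMMA 4 (Posterior Variance).** *Let $\vartheta$ be standard. Suppose its posterior given $\mathcal D$ is that of the regression $y_t=\sum_j\sigma_j\vartheta_jz_{t,j}+N(0,1)$. Fix a set $S$ of $k$ coordinates, and let $\Phi=\sum_{j\in S}\mathbb E\,\mathrm{Var}(\vartheta_j\mid\mathcal D)$.*

*(a) For every policy,*
$$\Phi\ge\frac{k^2}{\sum_{j\in S}\sigma_j^2\,\mathbb E\|x_j\|^2+\pi^2k}.$$

*(b) For every markdown policy, with $X$ and $\ell$ as in Lemma 1,*
$$\Phi\ge\frac{k^2/4}{\frac{48\ell}k\sum_{j\in S}\sigma_j^2(\mathbb E\|x_j\|^2+X)+\pi^2k}.$$

*Proof.* Let $f$ be the posterior density. It vanishes on the boundary of the cube, and so does its gradient. Integration by parts gives
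$$\mathbb E_f\big[(\vartheta-\mathbb E_f\vartheta)(\nabla\log f)^\top\big]=-I,\qquad J:=\mathbb E_f\big[\nabla\log f\,(\nabla\log f)^\top\big]=-\mathbb E_f\nabla^2\log f.$$
By Cauchy–Schwarz, $\mathrm{Cov}(\vartheta\mid\mathcal D)\succeq J^{-1}$.

Let $Y$ be the matrix with columns $\sigma_jx_j$. Then $J=Y^\top Y+\mathrm{diag}(\kappa_j)$, where
$$\kappa_j=\tfrac{\pi^2}2\,\mathbb E_f\sec^2(\pi\vartheta_j/2).$$
Averaging over the data gives $\mathbb E\kappa_j=\pi^2$.

Let $U$ be a nonzero subspace of vectors supported on $S$, with orthogonal projection $\Pi$. By Cauchy–Schwarz again,
$$\sum_{j\in S}(J^{-1})_{jj}\ge\mathrm{tr}(\Pi J^{-1})\ge\frac{(\dim U)^2}{\mathrm{tr}(\Pi J)}\ge\frac{(\dim U)^2}{\|Y\Pi\|_F^2+\sum_{j\in S}\kappa_j}.$$

For (a), let $U$ contain all vectors supported on $S$. For (b), keep only those $u$ with $Yu\perp V$, where $V$ comes from Lemma 1. In that case $\dim U\ge k/2$ and
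$$\|Y\Pi\|_F^2\le\sum_{j\in S}\sigma_j^2\,\mathrm{dist}(x_j,V)^2.$$
Lemma 1 and Jensen's inequality finish the proof. □

We now prove the lower bounds of Theorem 1. Take $E=\frac\delta n\mathbf 1\vartheta^\top$, where $\vartheta\in\mathbb R^n$ is standard. Then $\epsilon=\delta$, $\beta=\delta\vartheta/2$ and $P\le n\delta^2/4$. Only the component of demand along $\mathbf 1/\sqrt n$ depends on $\vartheta$. Hence Lemma 4 applies with $\sigma_j^2=\delta^2/n$ and $S=[n]$.

We claim that $R\gtrsim nT\delta^2$ for each of the two choices of $\delta$ below, where $\gamma$ is a small absolute constant. We may suppose $R\le nT\delta^2$. Lemma 3 then gives $\sum_j\mathbb E\|x_j\|^2\le5nT\delta^2$.

- For an arbitrary policy, choose $\delta^2=\gamma\min\{1,\sqrt{n/T}\}$. Then $T\delta^4\le n$, and Lemma 4(a) gives $\Phi\ge n/15$.

- For a markdown policy, let $\Lambda=\log(2+T/n^2)$ and choose $\delta^2=\gamma\min\{1,n/\sqrt{T\Lambda}\}$. Take $X=T\delta^2$ and $\ell=\log(1+\delta^{-2})\lesssim\Lambda\log(2/\gamma)$. For small $\gamma$ we have $\ell\ge1$ and $\ell T\delta^4\le\gamma^2n^2\ell/\Lambda\le n^2$. The denominator in Lemma 4(b) is then at most $(288+\pi^2)n$, so $\Phi\ge n/1200$.

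In both cases $\Psi=\delta^2\Phi/4$, and Lemma 3 yields
$$nT\delta^2/4800\le64R+2nT\delta^4.$$
For small $\gamma$ this proves the claim. The first choice gives the unconstrained lower bound. Both choices apply to markdown policies, and together they give the markdown lower bound. This completes the proof of Theorem 1. □

## 5. General Networks

Throughout this section and the next, the horizon is long.

### 5.1. Upper Bound

Giving each color its own date is too wasteful in general. There may be $\Delta^2$ colors, although each demand involves at most $\Delta$ prices. Two random dates per product avoid this loss.

Fix the epochs $g(j)$, and let $M=\Delta\chi^2$. Draw each of the dates $\tau_j,\tau'_j$ independently as $\chi U+\mathrm{col}(j)$, where $U$ is uniform on $\{0,\dots,\Delta\chi-1\}$. Overlapping products then have distinct dates.

**LEMMA 5 (Random Calendar).** *Let $j\in N(i)$, and suppose $k$ products of $N(i)$ belong to epoch $g(j)$. Then $\mathbb E[1/W_{ij}]\le20k/M$.*

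*Proof.* In each half of the epoch, the window is limited by $k-1$ other dates and two endpoints. The date of $j$ lies within $x$ slots of a given point with probability at most $(2x+\chi)/M$. The two halves are independent, so
$$\mathbb P(W_{ij}\le x)\le\left(\frac{2k(2x+\chi)}M\right)^2\le\frac{32k^2x^2+8k^2\chi^2}{M^2}.$$
Since $W_{ij}\ge1$ and $M\ge k\chi^2$,
$$\mathbb E\frac1{W_{ij}}=\int_1^\infty\frac{\mathbb P(W_{ij}\le x)}{x^2}\,dx\le\int_0^\infty\min\Big\{\frac1{x^2},\frac{32k^2}{M^2}\Big\}dx+\frac{8k}M\le\frac{20k}M.\qquad\square$$

*Markdown policies.* Let $u_j=\sum_{k:\,g(k)=g(j)}\mu_{jk}$, which lies in $[1,\Delta^2]$. Set
$$m=\lfloor\tfrac18\log_2T\rfloor,\quad X_j=\sqrt{Tu_j},\quad N_0=\lceil\sqrt T/\chi\rceil,\quad L=\lceil576\Delta\sqrt T\rceil. \tag{6}$$
Then $A\lesssim\Delta T^{1/8}$, $\varepsilon_0^2\le\Delta_+^3/\sqrt T$ and $\varepsilon_1^2\le\Delta_+^6/\sqrt T$. Because the horizon is long,
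$$Q\lesssim\Delta_+^7T^{1/8}+\sqrt T+\Delta_+^{12}\lesssim\sqrt T.$$
Lemma 5 gives $\sum_{i:\,j\in N(i)}\mathbb E[M/W_{ij}]\le20u_j$. Proposition 1 therefore bounds the regret by
$$O\Big(\sqrt T\sum_j\sqrt{u_j}\Big).$$

It remains to choose the epochs. If they are independent and uniform on $[m]$, then $\mathbb Eu_j\le o_j+\bar c_j/m$. Jensen's inequality gives the bound involving $\bar\Gamma$.

For the other bound, divide the products into classes according to $\lfloor\log_2c_j\rfloor$. By (2), there are $K\le2\log_2\Delta+1\le m$ classes. Reserve $q=\lfloor m/K\rfloor\gtrsim\log T/\log2\Delta$ epochs for each class. Assign its products to those epochs independently and uniformly.

For $j$ in a class $\mathcal C$, we have $\mathbb Eu_j\le o_j+c'_j/q$, where $c'_j=\sum_{k\in\mathcal C}\mu_{jk}$. Each overlap within $\mathcal C$ is counted in the load of the product with the larger label. Hence $\sum_{\mathcal C}c'_j\le2\sum_{\mathcal C}c_j$. Loads within a class differ by a factor of at most two, so
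$$\sum_{j\in\mathcal C}\sqrt{c'_j}\le\Big(2|\mathcal C|\sum_{j\in\mathcal C}c_j\Big)^{1/2}\le2\sum_{j\in\mathcal C}\sqrt{c_j}.$$
Summing over classes gives $\mathbb E\sum_j\sqrt{u_j}\lesssim\Gamma(q)$, as required.

*One increase per product.* Keep $N_0$ and $L$ from (6). Put $X_j=\sqrt{To_j}$ and $s^2=\sqrt T/(\chi L)$. After the pilot, move to $\tilde p+s\mathbf 1$. For each color in turn, wait $L$ rounds, lower each price $j$ of that color by $\sqrt{X_j/L}$ for $L$ rounds, and then restore it. Finish with Steps 4 and 5 of SM, using the windows around these cuts.

By (5) we may take $v_{ij}=4/X_j$. As in the proof of Proposition 1, the regret is at most a constant times
$$n\sqrt T+\sum_jX_j+n\chi L(\varepsilon_0^2+s^2)+T\Big(\frac{n\varepsilon_0^4}{s^2}+\sum_j\frac{o_j}{X_j}+\frac nL+\frac{n\Delta_+^2}T\Big).$$
This is $O(\sum_jX_j+n\Delta_+^9)=O(\sqrt T\sum_j\sqrt{o_j})$.

### 5.2. Lower Bound

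We use the construction of Section 4.2 with $E_{ij}=\sigma_{ij}\vartheta_{ij}$ on the network, where $\vartheta$ is standard. Both the prior and the likelihood factor over the rows of $E$. The rows are therefore independent given $\mathcal D$, Lemma 4 applies to each of them, and
$$\Psi=\tfrac14\sum_{i}\sum_{j\in N(i)}\sigma_{ij}^2\,\mathbb E\,\mathrm{Var}(\vartheta_{ij}\mid\mathcal D).$$

Let $r_{ij}=|\{k\in N(i):k\le j\}|$ be the *rank* of $j$ in $N(i)$. Then $c_j=\sum_{i:\,j\in N(i)}r_{ij}$. Let $\ell=\log(1+T)$. We use two priors:
$$\text{arbitrary policies:}\quad X_j=\sqrt{To_j},\quad\sigma_{ij}^2=1/X_j;$$
$$\text{markdown policies:}\quad X_j=\sqrt{Tc_j/\ell},\quad\sigma_{ij}^2=r_{ij}/(\ell X_j).$$
In each case let $W=\sum_jX_j$. It suffices to prove $R\gtrsim W$, because the two values of $W$ sum to order $\sqrt T\,\Gamma(\log T)$.

Both priors satisfy $X_j\ge1$, $\sum_i\sigma_{ij}^2=X_j/T$ and $\sigma_{ij}^2\le\sqrt{\Delta/T}$. Thus $P\le W/(4T)$. We may take $\epsilon=(\Delta^5/T)^{1/4}$, which is as small as we wish when $C_0$ is large.

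Suppose $R\le W$. Lemma 3 gives
$$\sum_j\mathbb E\|x_j\|^2\le5W,\qquad T\Psi\le64R+2\epsilon^2W.$$
It remains to show that $\Psi\gtrsim W/T$. Call product $j$ *heavy* if $\mathbb E\|x_j\|^2>160X_j$, and *light* otherwise. Then
$$\sum_{j\text{ heavy}}\sum_i\sigma_{ij}^2\le\frac W{32T}. \tag{7}$$

*Arbitrary policies.* For light $j$, Lemma 4(a) with $k=1$ gives $\mathbb E\,\mathrm{Var}(\vartheta_{ij}\mid\mathcal D)\ge1/170$. Together with (7), this gives $\Psi\gtrsim W/T$.

*Markdown policies.* Fix a row $i$ and an integer $b\ge0$ with $2^b\le|N(i)|$. Let $\omega_b$ be the value of $\sigma_{ij}^2$ at the product of rank $2^b$. By (2), $X_j$ is nondecreasing in the rank. Every product with rank in $[2^b,2^{b+1})$ therefore has $\sigma_{ij}^2\le2\omega_b$, and so
$$\sum_{j\in N(i)}\sigma_{ij}^2\le2\sum_b2^b\omega_b. \tag{8}$$

Let $S_b$ be the set of products with rank in $(2^{b-1},2^b]$. It has at least $2^{b-1}$ members, and each has $\sigma_{ij}^2\ge\omega_b/2$. There are two cases.

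- At least half of $S_b$ is heavy. Then the sum of $\sigma_{ij}^2$ over its heavy members is at least $2^b\omega_b/8$.

- Otherwise $S_b$ has $k\ge2^b/4$ light members. Each satisfies $\sigma_{ij}^2(\mathbb E\|x_j\|^2+1)\le161r_{ij}/\ell\le644k/\ell$. Apply Lemma 4(b) to these members with $X=1$. It gives $\Phi\ge\alpha k$ for an absolute constant $\alpha>0$.

In either case,
$$2^b\omega_b\le8\sum_{j\in S_b}\sigma_{ij}^2\left(\mathbf 1\{j\text{ heavy}\}+\alpha^{-1}\,\mathbb E\,\mathrm{Var}(\vartheta_{ij}\mid\mathcal D)\right).$$
The sets $S_b$ are disjoint. Summing over $b$ and $i$, and using (7) and (8), we obtain
$$\frac WT\le16\left(\frac W{32T}+\frac{4\Psi}\alpha\right).$$
Thus $\Psi\ge\alpha W/(128T)$. This completes the proof of Theorem 2. □

## 6. Symmetric Demand

The gradient of revenue at $p$ is $(a-Bp)-B^\top p$. The first term is the mean demand, which the seller observes. The second term is what the preceding sections had to learn one price at a time. When $B$ is symmetric it equals $Bp$, the response of demand to a proportional cut of all prices. One test then measures every coordinate at once.

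### 6.1. Upper Bound

Run the pilot with $N_0$ from (6). Let $\tilde p$, $\hat H$, $Z$ and $u$ be its quantities from Lemma 2. Put $s=T^{-1/8}\le\frac1{12}$ and $L=\lceil T^{3/4}\rceil$. Post $(1+2s)\tilde p$ and then $(1+s)\tilde p$, for $L$ rounds each. All these prices are at most $\frac78$.

Let $\bar D_2$ and $\bar D_1$ be the respective mean demands, and define
$$\hat g=\bar D_1-\frac{1-s}s(\bar D_1-\bar D_2).$$
Given the pilot, the mean of $\hat g$ is $a-2B\tilde p=H(p^*-\tilde p)$. Its error $\zeta$ satisfies $\mathbb E\|\zeta\|^2\lesssim n/(s^2L)\le n/\sqrt T$.

If $\hat H\succeq I/2$, let $\hat p$ be the projection of $\tilde p+\hat H^{-1}\hat g$ onto $[\frac14,\frac34]^n$. Otherwise let $\hat p=\tilde p$. Post the coordinatewise minimum of $\hat p$ and $(1+s)\tilde p$ in all remaining rounds.

When $\|Z\|\le\frac14$,
$$\|\hat p-p^*\|\le\big\|\hat H^{-1}\big((\hat H-H)(\tilde p-p^*)+\zeta\big)\big\|\le8\|Z\|\|u\|+2\|\zeta\|.$$
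By (4), $\mathbb E\|\hat p-p^*\|^2\lesssim n\varepsilon_0^4+n/\sqrt T$. Since $(1+s)\tilde p_j\ge\tilde p_j+s/4$, Lemma 2(b) bounds the loss from taking the minimum. The regret is therefore at most a constant times
$$n\sqrt T+nL(\varepsilon_0^2+s^2)+nT\varepsilon_0^4/s^2\lesssim n\sqrt T+n\Delta_+^6T^{1/4}\lesssim n\sqrt T.$$

### 6.2. Lower Bound

Let $G_0$ be the network with $N(i)=\{i\}$ for all $i$. Then $\mathcal F(G_0)\subseteq\mathcal F_{\rm sym}(G)$. Theorem 2, applied to $G_0$, shows that every policy has regret $\gtrsim n\sqrt T$ on some instance of $\mathcal F(G_0)$. This completes the proof of Theorem 3. □
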